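# Congestion Minimization for Multipath Routing via Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multipath routing, each source-sink pair of a directed graph must be joined by a prescribed number of edge-disjoint paths, and the largest number of paths through an edge is to be minimized. For unit demands and capacities, Chekuri and Idleman [3] gave a randomized $O(\log n/\log\log n)$-approximation. They solve a linear program, decompose its solution by Kishimoto's theorem on multiroute flows, sample from the decomposition, and apply a Chernoff bound.

This note proves the same theorem without any of these steps. Give each edge the weight $b^{\text{load}}$, and reroute a pair whenever it has a much cheaper set of disjoint paths. A few lines show that, for any $b>1$, the process stops after at most $bh^2$ reroutings with congestion at most $bC^*+\log_b m+1$. Here $h$ is the number of pairs, $m\le n^2$ is the number of edges, and $C^*$ is the larger of 1 and the fractional optimum. Taking $b\approx\sqrt{\log n}$ gives the theorem, with a deterministic algorithm. The method is classical, and our contribution is the short proof. A separate randomized step recovers the improved bound of [3] for short paths.

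**Keywords and phrases** multipath routing, congestion minimization, local search

## 1 Introduction

In congestion minimization we are given a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, together with pairs $(s_1,t_1),\dots,(s_h,t_h)$. We must connect each pair by a path while minimizing the *congestion*, which is the largest number of chosen paths that share an edge. Raghavan and Thompson [17] obtained an $O(\log n/\log\log n)$-approximation by randomly rounding a multicommodity flow. Under a complexity assumption this ratio is optimal up to a constant factor [4]. As in [3], all demands and capacities in this note are 1, and bounds stated in terms of $n$ assume $m\le n^2$.

**Several disjoint paths per pair:** To survive edge failures, pair $i$ may require $k_i$ paths that are edge-disjoint from one another. Srinivasan [19] used dependent rounding to handle the case in which they are selected from a given family of disjoint paths. Doerr, Künnemann and Wahlström [5] considered the problem without such families, but their rounding can lose disjointness, as noted in [3].

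Chekuri and Idleman [3] settled the general case. Let $C^*$ be the larger of 1 and the optimum of the flow relaxation. Their main result (Lemma 4 of [3]) is a polynomial-time algorithm that achieves congestion $O(\log n/\log\log n\cdot C^*)$ with high probability. It solves the relaxation and writes the flow of each pair as a convex combination of systems of disjoint paths, using a theorem of Kishimoto [11, 1]. It then samples one system per pair. The analysis combines a Chernoff bound with a union bound.

**Our contribution:** We show that a local search with a single rule reaches congestion at most
$$bC^*+\log_b m+1$$
after at most $bh^2$ moves, for any rational $b>1$ (Theorem 2). The paths of each pair are disjoint throughout, so there is nothing to decompose or round. The relaxation appears only in the analysis. The one subroutine is the textbook computation of $k$ disjoint paths of least total weight, and we include its proof. We take for granted only shortest paths, the decomposition of an ordinary flow into paths and cycles, and Jensen's inequality.

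Different choices of $b$ give the main result of [3] and both of its refinements for large $C^*$, all deterministically (Corollary 3). Section 3.1 recovers the bound of [3] for short paths, using an additional randomized step. Section 3.2 treats given path families. The main proof depends on neither.

**Earlier uses of the method:** Rerouting under exponential edge weights is due to Shahrokhi and Matula [18]. The closest earlier work is that of Klein, Plotkin, Stein and Tardos [12], who used it to find integral routings directly, and of Plotkin, Shmoys and Tardos [15], who extended it to fractional and integer packing with an optimization subroutine. Leighton et al. [13] reroute a whole commodity by a min-cost flow. Our algorithm is a stripped-down member of this family. We add the observation that it makes multiroute flow decomposition unnecessary, and a rule whose analysis takes a few lines for every base $b$, with no scaling phases and no estimate of $C^*$.

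Exponential potentials also underlie the derandomized rounding of Raghavan [16] and Young [22], and the online routing algorithm of Aspnes et al. [2]. Kannan and Busch [10] study equilibria of single-path routing under the weights $2^{\text{load}}$ and prove a polylogarithmic price of anarchy. Summing the stopping conditions of all pairs, as we do below, is a standard step in bounding the price of anarchy.

## 2 Background on disjoint paths and flows

A *route* for pair $i$ is the edge set of $k_i\ge1$ edge-disjoint $s_i$-$t_i$ paths; in [3] this is called an elementary $k_i$-flow. We assume that $s_i\ne t_i$, that every pair has a route, and that $n,m\ge4$. A *routing* consists of one route $P_i$ for each pair. The *load* $\ell(e)$ is the number of these routes that contain $e$, so the congestion is $\max_e\ell(e)$. For edge weights $w$ we write $w(P)=\sum_{e\in P}w(e)$.

**The relaxation:** A *flow of value $j$* from $s$ to $t$ is a vector $x\in[0,1]^E$ whose net outflow is $j$ at $s$, $-j$ at $t$, and zero elsewhere. Let $C^*$ be the optimum of the program in Figure 1. This is the edge-based relaxation of [3], with the convention $C^*\ge1$ used there. Every routing gives a feasible solution, and so does every convex combination of routings. Our bounds therefore also hold relative to the integral optimum and to the path-based relaxation of [3].

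$$
\begin{aligned}
\min\ & C\\
& x_i \text{ is a flow of value } k_i \text{ from } s_i \text{ to } t_i && i=1,\dots,h\\
& \textstyle\sum_i x_i(e)\le C && e\in E\\
& C\ge 1
\end{aligned}
$$

■ **Figure 1** The relaxation that defines $C^*$. The algorithm never solves it.

**Cheapest routes:** The next lemma is the classical successive shortest path method; see for instance [21].

► **Lemma 1.** *Given rational weights $w\ge0$, one can find with $k_i$ shortest path computations a route $Q$ for pair $i$ such that $w(Q)\le w\cdot x$ for every flow $x$ of value $k_i$ from $s_i$ to $t_i$.*

**Proof.** We build $0/1$ flows $f_0=0,f_1,\dots,f_{k_i}$, where $f_j$ has least weight among all flows of value $j$. Given $f_j$ with $j<k_i$, form the residual graph: keep each unused edge $e$ with length $w(e)$, and reverse each used edge, giving it length $-w(e)$. No cycle has negative length, since pushing a unit around it would improve $f_j$.

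Let $x$ be any flow of value $j+1$. The difference $x-f_j$ sends one unit through the residual graph, so it is a convex combination of $s_i$-$t_i$ paths plus a non-negative combination of cycles. Hence a residual $s_i$-$t_i$ path exists, and $w\cdot(x-f_j)$ is at least the length of a shortest one. Pushing a unit along a shortest simple path gives $f_{j+1}$.

Finally, $f_{k_i}$ splits into $k_i$ edge-disjoint paths and some cycles. Discard the cycles. ◀

Let $Q_1,\dots,Q_h$ be the routes given by Lemma 1. Comparing them with an optimal solution $x_1,\dots,x_h$ of the relaxation gives
$$\sum_i w(Q_i)\ \le\ \sum_e w(e)\sum_i x_i(e)\ \le\ C^*\,w(E).\tag{1}$$

## 3 Multipath routing via local search

The algorithm is given in Figure 2. Its only parameter is a rational number $b>1$.

> Start with any routing $P_1,\dots,P_h$, and repeat:
>
> 1. Set $w(e)=b^{\ell(e)}$ for each edge $e$, and let $W=w(E)$.
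> 2. For each pair $i$, find a cheapest route $Q_i$ by Lemma 1.
> 3. If some $i$ has $\;w(P_i)>b\,w(Q_i)+W/h$, replace $P_i$ by $Q_i$ for one such $i$. Otherwise stop.

■ **Figure 2** The local search.

► **Theorem 2.** *The local search stops after at most $bh^2$ replacements, with a routing of congestion at most $bC^*+\log_b m+1$.*

**Proof.** Replacing $P_i$ by $Q_i$ multiplies the weights on $Q_i\setminus P_i$ by $b$ and divides those on $P_i\setminus Q_i$ by $b$. So $W$ changes by
$$\frac{b-1}{b}\Big(b\,w(Q_i\setminus P_i)-w(P_i\setminus Q_i)\Big)\ \le\ \frac{b-1}{b}\Big(b\,w(Q_i)-w(P_i)\Big)\ <\ -\frac{b-1}{bh}\,W .$$
Thus $\ln W$ drops by at least $(b-1)/(bh)$. Since $m\le W\le mb^h$ at all times, its total drop is at most $h\ln b\le h(b-1)$. Hence there are at most $bh^2$ replacements.

When the search stops, $w(P_i)\le b\,w(Q_i)+W/h$ for every $i$. Summing over $i$ and using (1),
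$$\sum_e \ell(e)\,w(e)=\sum_i w(P_i)\le (bC^*+1)\,W .$$
So the weighted mean load $\bar\ell=\sum_e \ell(e)w(e)/W$ is at most $bC^*+1$. Let $L$ be the maximum load. By Jensen's inequality, and because $b^L$ is one of the terms of $W$,
$$b^{\,L-\bar\ell}\ \le\ \sum_e\frac{w(e)}{W}\,b^{\,L-\ell(e)}\ =\ \frac{m\,b^L}{W}\ \le\ m .$$
Therefore $L\le\bar\ell+\log_b m\le bC^*+1+\log_b m$. ◀

It remains to choose $b$. Part (a) below is the main result of [3]. Parts (b) and (c) imply Lemmas 5 and 6 of that paper.

► **Corollary 3.** *A deterministic polynomial-time algorithm finds a routing whose congestion $L$ satisfies all of the following.*

*(a) If $m\le n^2$, then $L=O\big(C^*\sqrt{\log n}+\log n/\log\log n\big)$. In particular, $L=O(\log n/\log\log n\cdot C^*)$.*

*(b) For every $\delta\in(0,1]$, $\;L\le(1+\delta)C^*+4\ln m/\delta$.*

*(c) If $C^*\ge\ln m$, then $L\le C^*+5\sqrt{C^*\ln m}$.*

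**Proof.** Run the search with $b=\lceil\sqrt{\log_2 n}\,\rceil$ and with $b=1+1/q$ for $q=1,\dots,h$, and keep the best routing. Lemma 1 supplies the initial routes. Loads are at most $h$, so the weights have polynomially many bits and each run takes polynomial time.

The first choice of $b$ has $\log_b m\le4\log_2 n/\log_2\log_2 n$, which gives (a). Part (b) is trivial if $1/\delta>h$, since $L\le h$. Otherwise take $q=\lceil1/\delta\rceil$. Then $b\le1+\delta$ and $1+\log_b m\le1+(q+1)\ln m\le4\ln m/\delta$. Part (c) is (b) with $\delta=\sqrt{\ln m/C^*}$. ◀

**Other subroutines:** The proof of Theorem 2 uses nothing about the routes $Q_i$ except (1). For $C\ge1$, call a polynomial-time procedure a *$C$-oracle* if, given weights $w\ge1$, it returns a route $Q_i$ for each pair with $\sum_iw(Q_i)\le C\,w(E)$. Use such an oracle in step 2, and start from its answer for $w\equiv1$. Then Theorem 2 and Corollary 3 hold with $C$ in place of $C^*$, and every route in the output came from the oracle. Both extensions below use this remark.

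### 3.1 Short routes and a bound independent of $n$

When routes have at most $d$ edges, Chekuri and Idleman improve the ratio to $O(\log d/\log\log d)$ by invoking a constructive local lemma for min-max programs [20, 8]. We give a direct argument. The local search produces a short list of routes for each pair, and a random process then selects from the lists.

The selection is analyzed by entropy compression. This technique grew out of the work of Moser and Tardos [14], and we use it in the form of Grytczuk, Kozik and Micek [7] and Esperet and Parreau [6]. Counting the fixed-size subsets that witness an overload follows Harris and Srinivasan [9]. For $d\le2$, read $\log d/\log\log d$ as a constant.

► **Lemma 4.** *Given a $C$-oracle whose routes have at most $D$ edges, one can find in expected polynomial time a routing of congestion $O(C\log D/\log\log D)$ that uses only routes returned by the oracle.*

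**Proof.** *The lists.* Make $N=\lceil\log_2m\rceil$ copies of each pair. Giving every copy the oracle's answer for that pair defines an $NC$-oracle for the enlarged instance. The local search with $b=2$ therefore routes it with congestion $M\le2NC+\log_2m+1\le4NC$. Each original pair now has a list of $N$ routes, which we treat as distinct *entries*. Each edge lies in at most $M$ entries.

Put $\mu=\max(1,M/N)\le4C$. Let $\tau$ be the least positive integer with $\tau^\tau\ge4D$, and let $T=\lceil11\mu\tau\rceil$. Then $T=O(C\log D/\log\log D)$, and
$$T!\ \ge\ (T/\mathrm e)^T\ \ge\ (4\mu\tau)^T\ \ge\ 4D\,(4\mu)^T.\tag{2}$$

*The selection.* Begin with all pairs unrouted, and repeat the following step until all are routed. Give the first unrouted pair a uniformly random entry from its list. If some edge now has load $T+1$, take the first such edge and unroute the $T+1$ pairs that use it. The set of $T+1$ entries removed is the *record* of this step.

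Any overloaded edge lies on the new route, and that route is among those removed. So all loads are at most $T$ after every step, and it only remains to bound the number of steps.

We count the sequences of $t$ draws, out of $N^t$, on which the process performs $t$ steps. Encode such a sequence by the set $S$ of steps that produce a record, the records in order, and the entries in use after step $t$. The set $S$ and the records determine which pairs are routed at each time, and hence which pair draws at each step. The entry it draws appears in the first record from that step onward that involves this pair. If there is no such record, the entry is still in use at the end. Thus the encoding is injective.

Fix $S$. Given the earlier records, the next one is specified by an entry of the drawing pair, an edge of that entry, and $T$ further entries through that edge. By (2), the number of possibilities is at most
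$$ND\binom MT\le N^{T+1}\,\frac{D\mu^T}{T!}\le (N/4)^{T+1}.$$
After step $t$, exactly $u=t-(T+1)|S|\le h$ pairs are routed, and their entries can be chosen in at most $N^u$ ways. So each $S$ accounts for at most $(N/4)^{t-u}N^u\le N^t4^{h-t}$ sequences. There are $2^t$ sets $S$, so the process performs $t$ steps with probability at most $2^{2h-t}$. Its expected number of steps is at most $2h+1$. ◀

Suppose we are given a fractional solution of congestion at most $C$, where $C\ge1$, written as convex combinations of routes with at most $d$ edges. Returning the cheapest route in each pair's combination is a $C$-oracle. Lemma 4 then gives congestion $O(C\log d/\log\log d)$.

When no such solution is given, we obtain the bicriteria result of [3]. Add the constraints $\sum_ex_i(e)\le d$, for $i=1,\dots,h$, to Figure 1, and let $C_d^*$ be the new optimum.

► **Theorem 5.** *Suppose that this program is feasible, and let $\epsilon\in(0,1]$ be rational. In expected polynomial time one can find a routing with at most $(1+\epsilon)d$ edges in each route and congestion $O\big(\frac1\epsilon\cdot\log d/\log\log d\cdot C_d^*\big)$.*

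**Proof.** By Lemma 4 it suffices to construct a $(4C_d^*/\epsilon)$-oracle whose routes have at most $(1+\epsilon)d$ edges. We use the usual Lagrangian penalty on length. Given $w\ge1$ and a pair $i$, apply Lemma 1 to the weights $w(e)+A/(\epsilon d)$ for each $A=1,2,4,\dots$ below $2w(E)$. Among the resulting routes with at most $(1+\epsilon)d$ edges, return the cheapest under $w$.

For the analysis, let $x_1,\dots,x_h$ be an optimal solution of the program. Since $1\le w\cdot x_i\le w(E)$, one of the values tried satisfies $w\cdot x_i\le A<2\,w\cdot x_i$. The route $Q$ found for it has
$$w(Q)+\frac{A}{\epsilon d}\,|Q|\ \le\ w\cdot x_i+\frac A\epsilon\ \le\ \Big(1+\frac1\epsilon\Big)A .$$
Hence $|Q|\le(1+\epsilon)d$ and $w(Q)\le(4/\epsilon)\,w\cdot x_i$. Summing over $i$ as in (1) completes the proof. ◀

### 3.2 Paths from prescribed families

In Srinivasan's version of the problem [19], pair $i$ must select its $k_i$ paths from a given family $\mathcal P_i$ of edge-disjoint $s_i$-$t_i$ paths. A fractional solution assigns values $y_i(p)\in[0,1]$ with $\sum_{p\in\mathcal P_i}y_i(p)=k_i$. Suppose that some such solution puts load at most $C$ on every edge, where $C\ge1$.

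Given weights $w$, let $Q_i$ be the union of the $k_i$ cheapest paths in $\mathcal P_i$. Then
$$\sum_i w(Q_i)\ \le\ \sum_i\sum_{p\in\mathcal P_i}y_i(p)\,w(p)\ \le\ C\,w(E),$$
so sorting the paths by weight is a $C$-oracle. Theorem 2 and Corollary 3 therefore hold for this problem with $C$ in place of $C^*$. Lemma 4 also applies when every choice of $k_i$ paths from $\mathcal P_i$ has at most $D$ edges in total.
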